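\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\inner}{\langle}{\rangle}

\title{{\sc Iteration Complexity of Guided Subspace Descent \\ via Counting of Refreshes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic subspace descent can be sped up by requiring each random subspace to contain a periodically refreshed \emph{guidance vector}. Ghosh, Ng, Poirion and Takeda bounded the iteration complexity of this method by tracking how the alignment between the guidance vector and the gradient decays. We prove their theorem without any estimate of this decay: it is enough to add up the one-step descent inequality and count the refreshes. The proof takes a few lines, removes an error term from the bound, and applies to every refresh period and every step size below $2/L$. We also show that an implicit condition in their theorem, that the prescribed refresh period be at least one iteration, cannot be dropped. A separate short argument recovers their alignment guarantee.
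\end{abstract}

\section{Introduction}
We consider the unconstrained problem
\[
  \min_{x\in\RR^n} f(x),
\]
where $f$ is smooth but possibly non-convex, and $n$ is so large that full gradients are costly. Stochastic Subspace Descent (SSD) \cite{kozak} moves along the projection of the gradient onto a random subspace of dimension $d\ll n$. A step needs only $d$ directional derivatives, but the bound on the number of steps grows by a factor $n/d$.

Ghosh, Ng, Poirion and Takeda \cite{gnpt} proposed \emph{SSD with Persistence of Memory} (SSDPM). Every $r$ steps, it obtains a guidance vector correlated with the current gradient, and it includes this vector in the next $r$ subspaces. Their main theorem \cite[Theorem~1]{gnpt} is an explicit $O(\epsilon^{-2})$ iteration bound, which avoids the factor $n/d$ when the correlation and the step size are of constant order. Our purpose is to give a simpler proof of it.

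\subsection{Motivation}
The proof in \cite[Appendix~B.1]{gnpt} follows the guidance vector as it ages. It compares consecutive gradient norms, derives an affine recurrence for the alignment, solves the recurrence, determines how long the solution stays above a threshold, and sums the solution over each cycle.

In that final sum, however, a geometric series is bounded below by its first term. The net alignment credited to the $r-1$ steps which reuse the guidance vector then comes out \emph{negative}. An alignment is a squared quantity, so zero is a better lower bound, and zero requires no proof. All of the stages above can therefore be omitted.

\subsection{Counting of Refreshes}
Put $p=d/(n-1)$. In expectation, every step captures at least a fraction $p$ of the squared gradient norm, whatever the guidance vector may be. A refresh step with initial alignment $\gamma_0$ captures a further fraction $(1-p)\gamma_0$. One step in $r$ is a refresh, so the average fraction is at least
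\[
  \frac{(1-p)\gamma_0}{r}+p .
\]
This gives Theorem~\ref{thm:main}. The denominator in the bound of \cite{gnpt} is the same expression minus a non-negative error term, so their theorem follows with its exact constants (Corollary~\ref{cor:gnpt}).

\subsection{Related Works}
\paragraph{Guided Random Subspaces.}
Meier, Mujika, Gauy and Steger \cite{meier} projected the gradient onto the span of a prior direction and random orthogonal directions. Cheng, Wu and Zhu \cite{cheng} analysed the resulting method for convex objectives. Our one-step lemma is not new: its two parts correspond to \cite[Lemmas~1 and~2]{cheng}, the second going back to \cite{meier}, and both are also used in \cite{gnpt}. We include its proof. Ryabchenko, Qian and Mou \cite{rqm} treat directional hints for non-convex objectives with a different, control-variate estimator. We know of no earlier proof of \cite[Theorem~1]{gnpt} other than the original.

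\paragraph{Spacer Steps.}
It is classical that a method converges if it takes a good descent step from time to time and never increases the objective in between. This is the \emph{spacer step} principle \cite{bertsekas,luenberger}. In subspace optimisation, such reasoning is used by Lou, Ye and Chen \cite[Appendix~G.1]{lou} for periodic full-gradient restarts, and by Wang and Xie \cite{wang} for gradient steps interleaved with subspace searches. Our contribution is the observation that this principle already yields the whole bound of \cite{gnpt}.

\paragraph{Decay Estimates and Lower Bounds.}
The factor $(1-\alpha L)^2$ in Proposition~\ref{prop:memory} also appears in \cite[Lemma~3]{cheng}, where the prior is the previous update direction rather than a frozen vector. The Huber function in Proposition~\ref{prop:lower} is a standard worst case for gradient descent; see Drori and Teboulle \cite{drori}.

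\subsection{Structure and Notation of the Paper}
Throughout, $1\le d<n-1$, the starting point $x_0$ is fixed, $\alpha>0$ is the step size, $L$ is the smoothness constant and $\epsilon>0$ is the accuracy. With $f^\ast=\inf f$, we write
\[
  p=\frac{d}{n-1},\qquad a=\alpha L,\qquad c=\alpha\Bigl(1-\frac{\alpha L}{2}\Bigr),\qquad
  \Delta=f(x_0)-f^\ast,\qquad g_k=\nabla f(x_k).
\]
Section~\ref{sec:results} states the results and Section~\ref{sec:ideas} describes the ideas. The complete proof of the main theorem consists of Appendices~\ref{app:tools} and~\ref{app:main}. Appendix~\ref{app:extra} proves two complementary results on which that proof does not depend. The separate sparse, mini-batch and local-regime theorems of \cite{gnpt} are not treated here.

\section{Main Results}\label{sec:results}
\subsection{Preliminaries}
We assume that $f^\ast>-\infty$ and that $f$ is $L$-smooth, meaning $\norm{\nabla f(x)-\nabla f(y)}\le L\norm{x-y}$ for all $x,y$. Integrating the gradient along a segment gives the usual inequality
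\begin{equation}\label{eq:smooth}
  f(y)\le f(x)+\inner{\nabla f(x),y-x}+\frac L2\norm{y-x}^2 .
\end{equation}

\subsection{Algorithm}
Algorithm~\ref{alg} is the method of \cite{gnpt}, with the refresh period displayed as an input.

\begin{algorithm}[!h]
\caption{SSDPM \cite{gnpt}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Inputs:} $x_0$, step size $\alpha$, rank $d$, integer period $r\ge1$
\For{$k=0,1,2,\dots$}
  \State If $r$ divides $k$, obtain a new unit vector $\hat v_k$ (a \emph{refresh}); otherwise set $\hat v_k\gets\hat v_{k-1}$
  \State Draw $\tilde P_k\in\RR^{n\times d}$ with orthonormal columns orthogonal to $\hat v_k$
  \State $x_{k+1}\gets x_k-\alpha\Pi_kg_k$, where $\Pi_k=\hat v_k\hat v_k^\top+\tilde P_k\tilde P_k^\top$
\EndFor
\end{algorithmic}
\end{algorithm}

As in \cite{gnpt}, the random choices are assumed to satisfy, for some $\gamma_0\in(0,1]$,
\begin{align}
  \EE\bigl[\tilde P_k\tilde P_k^\top\mid x_k,\hat v_k\bigr]&=p\,(I-\hat v_k\hat v_k^\top)
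    &&\text{at every step},\label{eq:sketch}\\
  \EE\bigl[\inner{\hat v_k,g_k}^2\mid x_k\bigr]&\ge\gamma_0\norm{g_k}^2
    &&\text{at every refresh}.\label{eq:oracle}
\end{align}

\subsubsection{Discussion on the Refresh Period}
In \cite{gnpt}, the period is computed from an alignment threshold $\delta>0$ by the formula
\begin{equation}\label{eq:rstar}
  r_\ast=\frac{(1-2a)\,\ell}{4a(1-a)},\qquad
  \ell=\log(\gamma_0/\tilde\delta),\qquad \tilde\delta=\delta+\sqrt p .
\end{equation}
This need not be an integer, and the proof in \cite{gnpt} works with cycles whose lengths are positive integers not exceeding $r_\ast$. We accordingly allow any integer $1\le r\le r_\ast$, such as $\lfloor r_\ast\rfloor$. The resulting condition $r_\ast\ge1$ is not displayed in \cite[Theorem~1]{gnpt}. It is needed for such cycles to exist, and Proposition~\ref{prop:lower} shows that the statement is false without it.

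\subsection{Guarantees for Iteration Complexity}
\begin{thm}[Iteration Complexity]\label{thm:main}
Let $0<\alpha<2/L$ and let $r\ge1$ be any integer. Then Algorithm~\ref{alg} satisfies $\min_{0\le k\le N}\EE\norm{g_k}^2<\epsilon^2$ for every integer
\begin{equation}\label{eq:main}
  N\ge\frac{\alpha^{-1}\left(1-\frac{\alpha L}{2}\right)^{-1}(f(x_0)-f^\ast)}{(1-p)\gamma_0/r+p}\;\epsilon^{-2}.
\end{equation}
\end{thm}

The bound of \cite{gnpt} involves the further quantities $t_0=(1+a/2+\sqrt{1-p})^{-1}$ and
\[
  \tilde t_0=t_0(1-p)\sqrt p\,\Bigl(1-\frac1{r_\ast}\Bigr),\qquad
  K=\ell\cdot\frac{t_0(1-p)\sqrt p-p}{(1-p)(\gamma_0+t_0\sqrt p)} .
\]
The only property of $t_0$ that we use is $t_0\ge0$.

\begin{cor}[Theorem 1 of \cite{gnpt}]\label{cor:gnpt}
Let $\gamma_0>\delta+\sqrt{d/n}$, and run Algorithm~\ref{alg} with period $1\le r\le r_\ast$ and a step size satisfying
\begin{equation}\label{eq:step}
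  \frac1L\cdot\frac{K}{2+K+\sqrt{4+K^2}}<\alpha\le\frac1{2L}.
\end{equation}
Then $\min_{0\le k\le N}\EE\norm{g_k}^2<\epsilon^2$ for every integer
\begin{equation}\label{eq:gnpt}
  N\ge\frac{\alpha^{-1}\left(1-\frac{\alpha L}{2}\right)^{-1}(f(x_0)-f^\ast)}{(1-p)\gamma_0/r_\ast+p-\tilde t_0}\;\epsilon^{-2}.
\end{equation}
\end{cor}

\begin{rem}
The lower bound in \eqref{eq:step} says only that the denominator in \eqref{eq:gnpt} is positive, which is why Theorem~\ref{thm:main} has no such restriction. Both results hold, with the same proof, for a deterministic schedule of unequal cycles of length at most $r$.
\end{rem}

\subsection{Complementary Results}
We first show that the condition $r_\ast\ge1$ cannot be relaxed to $r_\ast\ge\rho$ for any $\rho<1$.

\begin{prop}[Lower Bound]\label{prop:lower}
Let $\alpha,L,\epsilon>0$ and $\Delta\ge\epsilon^2/(2L)$. There are a convex $L$-smooth $f$ and a point $x_0$ with $f(x_0)-f^\ast=\Delta$ such that, for any guidance vectors and subspaces,
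\begin{equation}\label{eq:lower}
  \norm{g_k}=\epsilon\qquad\text{for all }0\le k\le\frac{\Delta}{\alpha\epsilon^2}-\frac1{2\alpha L}.
\end{equation}
Consequently, for each $\rho\in(0,1)$ there is an instance with $r_\ast=\rho$, satisfying $\gamma_0>\tilde\delta$ and \eqref{eq:step}, for which the number of iterations in \eqref{eq:gnpt} is insufficient under every refresh schedule.
\end{prop}

When $r_\ast<1$ one can refresh at every step, and Theorem~\ref{thm:main} with $r=1$ supplies a valid bound.

The proof in \cite{gnpt} shows along the way that the alignment stays above $\delta$. Although we have no need for this fact, it too has a short proof.

\begin{prop}[Persistence of Memory]\label{prop:memory}
Let $0<a<1$ and $w=p+(1-p)\gamma_0$. For each refresh index $m$ and each $0\le j<r$,
\begin{equation}\label{eq:memory}
  \EE\norm{\Pi_{m+j}\,g_{m+j}}^2\ge w\,(1-a)^{2j}\,\EE\norm{g_m}^2 .
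\end{equation}
This has two consequences.
\begin{enumerate}
\item[(i)] If $a<1/2$ and $r\le r_\ast$, then $\EE\inner{\hat v_k,g_k}^2\ge\delta\,\EE\norm{g_k}^2$ for all $k$.
\item[(ii)] If $r\le1/a$ and $N$ is a positive multiple of $r$, then $\min_{0\le k<N}\EE\norm{g_k}^2\le 3\Delta/(\alpha wN)$.
\end{enumerate}
\end{prop}

\begin{rem}
By (ii), periods up to $1/(\alpha L)$ lose only a constant factor against the bound \eqref{eq:main} for $r=1$. The leading term of the resulting iteration count is within a factor $3/w$ of the lower bound \eqref{eq:lower}.
\end{rem}

\section{Proof Ideas}\label{sec:ideas}
\subsection{Iteration Complexity}
In expectation, step $k$ lowers $f$ by at least $c$ times
\begin{equation}\label{eq:form}
  p\,\EE\norm{g_k}^2+(1-p)\,\EE\inner{\hat v_k,g_k}^2 .
\end{equation}
We bound the second term by \eqref{eq:oracle} at a refresh and by zero elsewhere. The total decrease cannot exceed $\Delta$, and this limits how long the gradient can remain large. Gradients at different iterates are never compared.

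\subsection{Complementary Results}
For the lower bound, we use a function whose gradient has norm $\epsilon$ outside a small ball, so that the iterates approach the ball at speed at most $\alpha\epsilon$. For persistence, we note that within one cycle \eqref{eq:form} is the square of a \emph{fixed norm} of the random vector $g_k$. One step changes $g_k$ by a relative amount at most $a$ in this norm, and the triangle inequality gives \eqref{eq:memory}.

\appendix

\section{Mathematical Tools Needed}\label{app:tools}
The vector $\hat v_k$ and the columns of $\tilde P_k$ are orthonormal, so $\Pi_k$ is an orthogonal projection. In particular $\norm{x_{k+1}-x_k}\le\alpha\norm{g_k}$. By induction each $x_k$ is a bounded random vector, so all expectations below are finite.

\begin{lem}[One Step]\label{lem:step}
For every $k$,
\begin{align}
  f(x_k)-f(x_{k+1})&\ge c\,\norm{\Pi_kg_k}^2,\label{eq:descent}\\
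  \EE\norm{\Pi_kg_k}^2&=p\,\EE\norm{g_k}^2+(1-p)\,\EE\inner{\hat v_k,g_k}^2.\label{eq:energy}
\end{align}
\end{lem}
\begin{proof}
Since $\Pi_k$ is an orthogonal projection, $\inner{g_k,\Pi_kg_k}=\norm{\Pi_kg_k}^2$. Thus \eqref{eq:smooth} with $x=x_k$ and $y=x_k-\alpha\Pi_kg_k$ is \eqref{eq:descent}. By \eqref{eq:sketch}, $\EE[\Pi_k\mid x_k,\hat v_k]=pI+(1-p)\hat v_k\hat v_k^\top$. Evaluating this quadratic form at $g_k$, which is a function of $x_k$, and taking expectations gives \eqref{eq:energy}.
\end{proof}

\section{Proof for Iteration Complexity}\label{app:main}
\subsection{Proof for the General Bound (Theorem \ref{thm:main})}
\begin{proof}
Note that $c>0$. Suppose that $\EE\norm{g_k}^2\ge\epsilon^2$ for all $0\le k\le N$. The first term on the right of \eqref{eq:energy} is then at least $p\epsilon^2$ at each of these indices. The second term is always non-negative, and by \eqref{eq:oracle} it is at least $(1-p)\gamma_0\epsilon^2$ at each of the $\lfloor N/r\rfloor+1$ refresh indices. Summing \eqref{eq:descent} over $0\le k\le N$ gives
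\[
  \Delta\ge f(x_0)-\EE f(x_{N+1})
  \ge c\,\epsilon^2\Bigl[(N+1)p+\bigl(\lfloor N/r\rfloor+1\bigr)(1-p)\gamma_0\Bigr]
  >c\,\epsilon^2N\Bigl[p+\frac{(1-p)\gamma_0}{r}\Bigr],
\]
which contradicts \eqref{eq:main}.
\end{proof}

\subsection{Proof for the Original Bound (Corollary \ref{cor:gnpt})}
\begin{proof}
Let $D$ be the denominator in \eqref{eq:gnpt}. Since $1\le r\le r_\ast$, we have $\tilde t_0\ge0$ and hence $D\le(1-p)\gamma_0/r+p$. So \eqref{eq:gnpt} implies \eqref{eq:main}, provided that $D>0$.

To check the sign, note that $r_\ast\ge1$ and $0<a\le1/2$ force $a<1/2$ and $\ell>0$. Substituting the definitions of $\tilde t_0$, $r_\ast$ and $K$ gives
\begin{equation}\label{eq:sign}
  D=\frac{(1-p)(\gamma_0+t_0\sqrt p)}{(1-2a)\,\ell}\,\bigl[4a(1-a)-K(1-2a)\bigr].
\end{equation}
The square bracket equals $4(a-a_-)(a_+-a)$, where
\[
  a_+=\frac{2+K+\sqrt{4+K^2}}{4}>\frac12,\qquad a_-=\frac{K}{2+K+\sqrt{4+K^2}} .
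\]
Thus $D>0$ if and only if $a>a_-$, which is the lower bound in \eqref{eq:step}.
\end{proof}

\section{Proof for the Complementary Results}\label{app:extra}
\subsection{Proof for the Lower Bound (Proposition \ref{prop:lower})}
\begin{proof}
Take
\[
  f(x)=\begin{cases}\frac L2\norm{x}^2,&\norm{x}\le\epsilon/L,\\[2pt]
  \epsilon\norm{x}-\frac{\epsilon^2}{2L},&\norm{x}\ge\epsilon/L,\end{cases}
  \qquad\qquad \norm{x_0}=\frac\Delta\epsilon+\frac{\epsilon}{2L}.
\]
Then $f$ is convex, $f^\ast=0$ and $f(x_0)=\Delta$. The gradient $\nabla f(x)$ is the projection of $Lx$ onto the ball of radius $\epsilon$ about the origin, so it is $L$-Lipschitz and has norm at most $\epsilon$. Hence $\norm{x_k}\ge\norm{x_0}-k\alpha\epsilon$. For $k$ in the stated range this is at least $\epsilon/L$, which proves \eqref{eq:lower}.

Now fix $\rho\in(0,1)$. Use exact gradient directions at the refreshes, so that $\gamma_0=1$, and set
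\[
  \delta=\exp\Bigl(-\frac{4a(1-a)\rho}{1-2a}\Bigr)-\sqrt p .
\]
For small $a>0$ we have $\delta>0$, $\tilde\delta<\gamma_0$ and $r_\ast=\rho$. Then $\tilde t_0\le0$, so the denominator in \eqref{eq:gnpt} satisfies $D\ge p+(1-p)/\rho>1$. In particular $D>0$, and the factorisation of \eqref{eq:sign} shows that \eqref{eq:step} holds. Taking $a$ smaller if necessary, we also have $cD=\alpha(1-a/2)D>\alpha$. For large $\Delta$, the integer $N=\lceil\Delta/(cD\epsilon^2)\rceil$ therefore satisfies \eqref{eq:gnpt} and lies in the range of \eqref{eq:lower}. For this $N$, none of $g_0,\dots,g_N$ has norm less than $\epsilon$.
\end{proof}

\subsection{Proof for Persistence of Memory (Proposition \ref{prop:memory})}
\begin{proof}
Fix a refresh index $m$. On square-integrable random vectors $Z$, the formula
\[
  \norm{Z}_m^2=p\,\EE\norm{Z}^2+(1-p)\,\EE\inner{\hat v_m,Z}^2
\]
defines an inner-product norm, and $\norm{Z}_m^2\le\EE\norm{Z}^2$. For $m\le k<m+r$ we have $\hat v_k=\hat v_m$, so \eqref{eq:energy} reads $\EE\norm{\Pi_kg_k}^2=\norm{g_k}_m^2$. Smoothness gives
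\begin{equation}\label{eq:move}
  \norm{g_{k+1}-g_k}\le a\norm{\Pi_kg_k},
\end{equation}
and hence $\norm{g_{k+1}-g_k}_m\le a\norm{g_k}_m$. By the triangle inequality, $\norm{g_{k+1}}_m\ge(1-a)\norm{g_k}_m$. Since $\norm{g_m}_m^2\ge w\,\EE\norm{g_m}^2$ by \eqref{eq:oracle}, we obtain \eqref{eq:memory}.

\medskip\noindent\textbf{Part (i).}
Let $k=m+j$ with $0\le j<r\le r_\ast$. By \eqref{eq:move}, $\norm{g_k}\le(1+a)^j\norm{g_m}$. Moreover, $\log(1+t)\le t$ and $1-2a\le(1-a)^2$ give
\[
  2\log\frac{1+a}{1-a}\le\frac{4a}{1-a}\le\frac{4a(1-a)}{1-2a}=\frac{\ell}{r_\ast}.
\]
Combining these with \eqref{eq:memory} and $w\ge\gamma_0$,
\[
  \norm{g_k}_m^2\ge w\Bigl(\frac{1-a}{1+a}\Bigr)^{2j}\EE\norm{g_k}^2
  \ge\gamma_0e^{-\ell}\,\EE\norm{g_k}^2=(\delta+\sqrt p)\,\EE\norm{g_k}^2 .
\]
Subtracting $p\,\EE\norm{g_k}^2$ and using $\sqrt p\ge p$ yields $(1-p)\,\EE\inner{\hat v_k,g_k}^2\ge\delta\,\EE\norm{g_k}^2$, which implies (i).

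\medskip\noindent\textbf{Part (ii).}
Sum \eqref{eq:descent} over one cycle and apply \eqref{eq:memory}. Since $c=(1-(1-a)^2)/(2L)$,
\[
  \EE\bigl[f(x_m)-f(x_{m+r})\bigr]\ge\frac{w}{2L}\bigl(1-(1-a)^{2r}\bigr)\,\EE\norm{g_m}^2 .
\]
For $ar\le1$, concavity of $t\mapsto1-e^{-2t}$ gives $1-(1-a)^{2r}\ge1-e^{-2ar}\ge(1-e^{-2})ar\ge\frac23ar$. The cycle therefore lowers $\EE f$ by at least $\frac13\alpha wr\,\EE\norm{g_m}^2$. The first $N/r$ cycles together lower it by at most $\Delta$, and (ii) follows.
\end{proof}

\end{document}
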